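# Counting the Factors of Every Industry: The Exact Threshold in Gaussian Hierarchical Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical panel with $L$ industries, $N$ countries and $T$ periods, Feng, Gao and Peng (2021) select all the numbers of global and industry-specific factors at once, assuming that the factors are pervasive. We determine how weak the factors can be. We assume independent Gaussian factors and errors, unknown industry error variances, boundedly many factors, a known slope, $N/T\to c\in(0,\infty)$, and $L=N^{a+o(1)}$ with $a>0$. Strength is scaled so that a sample eigenvalue leaves the bulk of the spectrum at strength 1.

If $a<1/48$, joint selection is possible below this point, down to strength $1-N^{-16a+o(1)}$. If $a>1/48$, the critical strength is $1+(h_a+o(1))(\log N/n)^{1/3}$, where $n=NT/(\sqrt N+\sqrt T)^2$ and
$$a=\max_{0\le t\le1}\,t(1-t)\Big\{\frac1{12}+\frac{2h_a^3}{3(2-t)^2}\Big\}.$$
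Below the critical strength, the worst-case probability of success of every procedure tends to zero. Above it, an explicit procedure that combines a log-determinant with the leading eigenvalues succeeds. Counting the eigenvalues above a deterministic cut-off is strictly suboptimal for every $a$.

## 1 Introduction

Since Bai and Ng (2002), the number of factors in a large panel has usually been read from the leading sample eigenvalues; see also Onatski (2010) and Ahn and Horenstein (2013). Feng, Gao and Peng (2021), hereafter FGP, carry this approach to a panel with a diverging number of industries, each of which has its own factors. Their Theorem 2.2 states that the number of global factors and all $L$ industry-specific numbers are selected correctly at the same time, with probability tending to one. It assumes pervasive factors. In their application, the selected numbers range from 1 to 12, and the factors of one industry explain only 0.08% of the residual variance. It is natural to ask how far the assumption can be weakened.

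Two problems have to be solved. First, a procedure that is right in all $L$ industries must have an error probability well below $1/L$ in a typical one. Consistency results and limit distributions do not describe such small probabilities. Second, it is not clear which statistic to use. A factor separates a sample eigenvalue from the bulk only when its strength exceeds a spectral threshold (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006). Yet the bulk itself carries some information about weaker factors (Onatski, Moreira and Hallin, 2013; Dobriban, 2017).

We solve both problems for Gaussian panels with $N$ and $T$ proportional and polynomially many industries. There are four contributions.

1. We find the exact exponent of the minimax probability of miscounting the factors of one industry, on both sides of the spectral threshold and close to it. At the threshold itself, this probability is $N^{-1/48+o(1)}$.
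2. We deduce the exact boundary for joint selection. It crosses the spectral threshold at $L=N^{1/48}$.
3. We attain the boundary by an explicit procedure. It uses a lower bound on the strengths, which may otherwise be unequal, unknown and arbitrarily large.
4. We show that eigenvalue cut-offs need strength about $1+(12\log L/n)^{1/3}$, and so do not attain the boundary.

The closest earlier work concerns a single panel. Onatski, Moreira and Hallin (2013) derive the log-normal limit of the likelihood ratio at a fixed strength below the threshold, where the error probability does not vanish. Jung, Chung and Lee (2020) use a linear spectral statistic to estimate the rank of a weak signal of known strength in a Wigner model. Near the threshold, limit distributions are given by Bloemendal and Virág (2013) for the largest eigenvalue, by Johnstone, Klochkov, Onatski and Pavlyshyn (2024) for the likelihood ratio in the Wigner model, and by Collins-Woodfin and Le (2022) for the Wishart log-determinant. Maïda (2007) and Bianchi, Debbah, Maïda and Najim (2011) study large deviations of the largest eigenvalue at a fixed strength. Our problem lies between these regimes, because rare deviations of the bulk and of the leading eigenvalues contribute to the exponent at the same order.

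For grouped data, Kim and Jung (2026) estimate ranks block by block, and Zhang, Wu, Pu, Lan and Feng (2026) select global and local ranks by an information criterion. Yang and Ma (2025) give minimax bounds for the shared factor space when the ranks are known. To our knowledge, neither the exponents nor the boundary below have been obtained before.

Section 2 gives the model, the procedure and the results, and Section 3 concludes. All proofs are in the Appendix.

We write $\|A\|$ and $\|A\|_2$ for the Frobenius and spectral norms, $\|Y\|_{L^p}=(E|Y|^p)^{1/p}$, $[L]=\{1,\dots,L\}$ and $x_+=x\vee0$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## 2 The Methodology

Section 2.1 introduces the model. Section 2.2 treats one industry and Section 2.3 treats all industries together. Section 2.4 allows for an estimated slope.

### 2.1 The Setup

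The model of FGP, with $N$ countries in each industry, is
$$y_{ijt}=x_{ijt}^\top\beta_0+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\sigma_i\varepsilon_{ijt},\qquad i\in[L],\ j\in[N],\ t\in[T].\tag{2.1}$$
The vectors $f_t^G$ and $f_{it}^S$ have unknown lengths $l^G\ge0$ and $l_i^S\ge0$. Put $r_i=l^G+l_i^S$ and $l^S=(l_1^S,\dots,l_L^S)$. Until Section 2.4, $\beta_0$ is known, and $Y_i$ is the $T\times N$ matrix of the $y_{ijt}-x_{ijt}^\top\beta_0$.

**Assumption 1.**

1. All entries of the $f_t^G$, $f_{it}^S$ and $\varepsilon_{ijt}$ are independent $N(0,1)$ variables. The loadings and the $\sigma_i>0$ are non-random and unknown.
2. $r_i\le d_{\max}$ for a fixed, known $d_{\max}\ge1$.
3. As $N\to\infty$, $N/T\to c\in(0,\infty)$ and $\log L/\log N\to a\in(0,\infty)$.

The lower bounds below carry over to every larger model that contains this one, such as a model with weakly dependent errors. The upper bounds use Assumption 1.1 and show that the lower bounds are sharp in the Gaussian model.

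Define
$$\phi=\sqrt{N/T},\qquad n=\frac{NT}{(\sqrt N+\sqrt T)^2},\qquad \delta_N=\Big(\frac{\log N}{n}\Big)^{1/3}.$$
Let $\Gamma_i=(\Gamma_i^G,\Gamma_i^S)$ be the $N\times r_i$ loading matrix. The *strengths* of industry $i$ are the $r_i$ eigenvalues of $\Gamma_i^\top\Gamma_i/(\phi\sigma_i^2)$. Pervasive factors have strength of order $N$, and the spectral threshold is strength 1. Let $\mathcal M(\theta)$ be the set of all models in which every strength is at least $\theta$. It includes models in which some or all industries have no factors.

We consider two families of lower bounds $\theta_N$, each with an exponent $\mathsf e$:
$$\begin{aligned}&\text{Case 1:}&&\theta_N=1-N^{-b},\quad 0<b<1/3,&&\mathsf e=b/16;\\&\text{Case 2:}&&\theta_N=1+h\delta_N,\quad h\ge0,&&\mathsf e=\mathsf E(h),\end{aligned}\tag{2.2}$$
where
$$\mathsf E(h)=\max_{0\le t\le1}\,t(1-t)\Big\{\frac1{12}+\frac{2h^3}{3(2-t)^2}\Big\}.\tag{2.3}$$
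The function $\mathsf E$ is continuous and strictly increasing. Since $\mathsf E(0)=1/48$, the two families meet as $b\uparrow1/3$.

### 2.2 On a Single Industry

For $v\ne0$, put $m=\sqrt{NT}/v$ and
$$\zeta(v)=N+T+\sqrt{NT}\,(v+v^{-1}),\qquad \Phi(v)=m-N\log\Big(1+\frac mN\Big)-T\log\Big(1+\frac mT\Big).$$
The upper edge of the noise spectrum is $\zeta(1)$. A factor of strength $\theta>1$ places an eigenvalue near $\zeta(\theta)$.

**Step 1.** Let $\lambda_{i1}\ge\dots\ge\lambda_{iN}$ be the eigenvalues of $Y_i^\top Y_i$. Set
$$\widehat\sigma_i^2=\frac1{NT}\sum_{k>d_{\max}}\lambda_{ik},\qquad \widehat\lambda_{ik}=\frac{\lambda_{ik}}{\widehat\sigma_i^2},\qquad \widehat w_{ik}=\Big\{\frac{(\widehat\lambda_{ik}-\zeta(1))_+}{\sqrt{NT}\,\delta_N^2}\Big\}^{1/2}.$$
Let $\widehat\theta_{ik}\ge1$ solve $\zeta(\widehat\theta_{ik})=\widehat\lambda_{ik}\vee\zeta(1)$.

**Step 2.** Take $s=N^{-b}$ in Case 1 and $s=N^{-1/3}\log N$ in Case 2. With $v=1+se^{\mathrm i\pi/4}$, compute
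$$\widehat K_i=d_{\max}-\frac1{\log(1/s)}\Big\{\sum_{k=1}^N\log\Big|1-\frac{\widehat\lambda_{ik}}{\zeta(v)}\Big|-\operatorname{Re}\Phi(v)-\frac12\log|1-v^{-2}|-\sum_{k=1}^{d_{\max}}\log\Big|1-\frac{\widehat\theta_{ik}}v\Big|\Big\}.\tag{2.4}$$

**Step 3.** In Case 1, and in Case 2 with $h=0$, let $\widehat r_i$ be the integer nearest to $\widehat K_i$. In Case 2 with $h>0$, let
$$\widehat r_i=\#\Big\{k\in[d_{\max}]:\ \widehat K_i-k+\tfrac12+(\widehat w_{ik}+h)^2(2\widehat w_{ik}-h)>0\Big\}.\tag{2.5}$$

The idea behind (2.4) is that each factor with strength within $s$ of the threshold lowers the log-determinant by about $\log(1/s)$, whatever its exact strength. The last sum makes stronger factors count in the same way. As a result, $\widehat K_i$ behaves like $r_i$ plus a normal error with variance $2/\log(1/s)$. The cubic term in (2.5) adds the evidence in the $k$th eigenvalue.

**Theorem 2.1.** *Under Assumption 1, in both cases of (2.2),*
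$$\inf_{\widetilde r}\ \sup_{\mathcal M(\theta_N)}\Pr\big(\widetilde r(Y_i)\ne r_i\big)=N^{-\mathsf e+o(1)},$$
*where the infimum is over all estimators based on $Y_i$. The estimator $\widehat r_i$ attains this exponent.*

### 2.3 On Joint Selection

It remains to split $r_i$ into its global and industry-specific parts. We pool bounded transforms of the covariance matrices, so that strong industry-specific factors cannot hide a weak global one.

**Step 4.** Let $R_i=\{I_T+Y_iY_i^\top/(T\widehat\sigma_i^2)\}^{-1}$ and $\bar R=L^{-1}\sum_iR_i$. Let $\widehat\ell^G$ be the number of eigenvalues of $\bar R$ below $\operatorname{tr}(\bar R)/T-1/\log N$. Set $\widehat\ell_i^S=\widehat r_i-\widehat\ell^G$.

**Theorem 2.2.** *Let Assumption 1 hold, and let $(\theta_N,\mathsf e)$ be as in (2.2).*

1. *If $a<\mathsf e$, then $\inf_{\mathcal M(\theta_N)}\Pr(\widehat\ell^G=l^G,\ \widehat\ell^S=l^S)\to1$.*
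2. *If $a>\mathsf e$, then $\inf_{\mathcal M(\theta_N)}\Pr(\widetilde\ell^S=l^S)\to0$ for every estimator $\widetilde\ell^S$ based on $Y_1,\dots,Y_L$. This holds even if it is known that $l^G=0$, $\sigma_i=1$ and $l_i^S\in\{0,1\}$.*

For $a<1/48$, the boundary is therefore $b=16a$. In this range the number of factors can be determined in a diverging number of industries even when every factor is below the spectral threshold.

For $a>1/48$, the boundary is $h_a=\mathsf E^{-1}(a)$. Taking $t=2/3$ in (2.3) gives a lower bound for $\mathsf E$, and maximizing the two terms separately gives an upper bound:
$$\frac1{54}+\frac{h^3}{12}\le\mathsf E(h)\le\frac1{48}+\frac{h^3}{12},\qquad\text{so}\qquad 12a-\frac14\le h_a^3\le12a-\frac29.\tag{2.6}$$

The next result shows what is lost by ignoring the bulk.

**Proposition 2.1.** *Let Assumption 1 hold, and suppose it is known that $l^G=0$ and $\sigma_i=1$. Fix $h>0$, and consider the rules $\widetilde\ell_i^S=\#\{k:\lambda_{ik}>z_N\}$ with a deterministic cut-off $z_N$.*

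1. *If $h^3>12a$, some such rule satisfies $\inf_{\mathcal M(1+h\delta_N)}\Pr(\widetilde\ell^S=l^S)\to1$.*
2. *If $h^3<12a$, this infimum tends to zero for every such rule.*

By Theorem 2.2 and (2.6), for every $a>0$ there are strengths at which Steps 1–4 succeed and every such cut-off fails.

### 2.4 On an Estimated Slope

Suppose that $Y_i$ is formed with an estimator $\widehat\beta_{(i)}$ computed from industries other than $i$.

**Corollary 2.1.** *Let Assumption 1 hold, and let the errors be independent of the regressors and factors jointly. If*
$$\max_i\ \sigma_i^{-2}\sum_{j,t}\{x_{ijt}^\top(\widehat\beta_{(i)}-\beta_0)\}^2=o_P(\log N)$$
*along a sequence of models in $\mathcal M(\theta_N)$, and $a<\mathsf e$, then $\Pr(\widehat\ell^G=l^G,\widehat\ell^S=l^S)\to1$ along that sequence.*

When $\max_i\sigma_i^{-2}\sum_{j,t}\|x_{ijt}\|^2=O_P(NT)$, two $\sqrt{NT}$-consistent estimators, each computed from one industry, are enough. Zhu (2019) constructs such estimators without strong factors, under his conditions on the regressor.

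## 3 Conclusion

In a Gaussian hierarchical panel with $N$ and $T$ proportional and polynomially many industries, the factor strength needed for joint selection is $1+o(1)$, compared with order $N$ for pervasive factors. We have located the boundary within this $o(1)$ term. It lies below the spectral threshold when $a<1/48$ and above it when $a>1/48$, and deterministic eigenvalue cut-offs do not reach it.

The results are asymptotic. Since $1/48$ is a small exponent, the gain from the bulk may be modest at the sample sizes of current datasets. We have not treated the boundary case $a=\mathsf e$, nor upper bounds for dependent or non-Gaussian errors.

## Appendix

Section A.1 sets up the notation and outlines the argument. Section A.2 states six lemmas, and Section A.3 contains the proofs.

### A.1 Notation and Outline of the Derivation

Except in the proofs of Theorem 2.2 and Corollary 2.1, we work with one industry and drop the index $i$. The procedure is scale invariant, so we take $\sigma=1$. Let $\Theta=\operatorname{diag}(\theta_1\ge\dots\ge\theta_r)$ contain the strengths.

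Let $W=\operatorname{diag}(\mu_1\ge\dots\ge\mu_N)$ contain the eigenvalues of a standard $N\times N$ Wishart matrix with $T$ degrees of freedom. Its $N\wedge T$ non-zero eigenvalues have joint density proportional to
$$\prod_{j<k}|\mu_j-\mu_k|\prod_k\mu_k^{(|T-N|-1)/2}e^{-\mu_k/2}.\tag{A.1}$$
Let $G$ be an independent $N\times r$ standard Gaussian matrix with rows $g_k^\top$, and let $U=G(G^\top G)^{-1/2}$. By orthogonal invariance, we may take the $\lambda_k$ to be the eigenvalues of $W+\phi W^{1/2}U\Theta U^\top W^{1/2}$. Hence
$$\mu_k\le\lambda_k,\qquad\lambda_{k+r}\le\mu_k,\tag{A.2}$$
$$\prod_k\Big(1-\frac{\lambda_k}z\Big)=\rho(z)\prod_k\Big(1-\frac{\mu_k}z\Big),\qquad \rho(z)=\det\{I_r-\phi\Theta U^\top W(z-W)^{-1}U\}.\tag{A.3}$$

For $\operatorname{Re}v>1$, define
$$M(v)=\sum_k\frac{\mu_k}{\zeta(v)-\mu_k},\qquad X(v)=M(v)-m,$$
$$\Delta(v)=\sum_k\log\Big(1-\frac{\mu_k}{\zeta(v)}\Big)-\Phi(v)-\frac12\log(1-v^{-2}).$$
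Since $\zeta=(m+N)(m+T)/m$, we have $\Phi'=m\zeta'/\zeta$. Therefore
$$\Delta'(v)=\frac{X\zeta'}{\zeta}-\frac1{v(v^2-1)},\qquad\Delta(\infty)=0.\tag{A.4}$$
We also use
$$v_s=1+se^{\mathrm i\pi/4},\qquad\mathcal B_s=\operatorname{Re}\Delta(v_s),\qquad\mathcal O_s=\{\mu_1\le\zeta(1+s/2)\},$$
$$\xi_k=\frac{\mu_k-\zeta(1)}{\sqrt{NT}\delta_N^2},\qquad z_w=\zeta(1)+\sqrt{NT}\delta_N^2w^2.$$
A sequence $s$ is *$b$-admissible*, for $b\in(0,1/3]$, if $s=N^{-b+o(1)}$ and $s\gtrsim\delta_N$.

The rate functions are
$$I(w)=\tfrac23w^3,\qquad I_h(w)=\tfrac16(h-w)^2(h+2w),\qquad J_h(w)=I(w)-I_h(w)=\tfrac16(w+h)^2(2w-h).$$
The function $J_h$ is increasing on $[0,\infty)$. Direct minimization gives
$$\min_{w\ge0}\{(1-t)I(w)+tI_h(w)\}=\frac{2t(1-t)h^3}{3(2-t)^2},\qquad\text{attained at } w=\frac{th}{2-t}.\tag{A.5}$$

A bound holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$. Its constants and $o(1)$ terms are deterministic, and may depend on $D$ but not on $\Theta$. By Markov's inequality, $\|Y\|_{L^p}\le A$ with $p=\log N$ implies $|Y|\lesssim A$ w.o.p.

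We use four standard results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Bernstein's inequality.** For a standard Gaussian vector $g$ and a diagonal matrix $A$, $|g^\top Ag-\operatorname{tr}A|\lesssim\|A\|\sqrt x+\|A\|_2x$ outside an event of probability $4e^{-x}$.
- **Gärtner–Ellis lower bound** (Dembo and Zeitouni, 1998, Section 2.3). Suppose $\log E N^{\tau Z_N}/\log N\to\mathcal K(\tau)$ near $\tau_0$, with $\mathcal K$ differentiable there, and put $x=\mathcal K'(\tau_0)$. Then $\Pr(|Z_N-x|<\eta)\ge N^{-\tau_0x+\mathcal K(\tau_0)-o(1)}$ for every $\eta>0$.
- **Matrix Hoeffding inequality** (Tropp, 2012). The average of $L$ independent symmetric $T\times T$ matrices of spectral norm at most 1 is within $O_P(\sqrt{\log T/L})$ of its mean in spectral norm.

Lemma A.1 bounds the chance of a spurious large eigenvalue. Lemma A.2 is a local law, proved by the moment method of Bourgade, Mody and Pain (2022). Lemma A.3 uses the loop equation, in the manner of Johansson (1998), to show that $\mathcal B_s$ acts as a normal variable independent of $\mu_1$ at polynomially small probabilities. Lemma A.4 gives the chance that a true factor is hidden, conditionally on $W$. Lemmas A.5 and A.6 express our statistic and the likelihood ratio in these terms.

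### A.2 Preliminary Lemmas

**Lemma A.1.** *For each fixed $w>0$, $\Pr(\xi_1\ge w^2)\le N^{-I(w)+o(1)}$.*

Tail bounds with this constant are known (Baslingker, Basu, Bhattacharjee and Krishnapur, 2024). We include a short proof.

**Lemma A.2.** *Let $p\ge2$, $v=1+se^{\mathrm i\alpha}$ and $s\ge N^{-1/3}$. The constants below do not depend on $p$, $s$ or $\alpha$.*

1. *If $s\le2$ and $0<|\alpha|\le\pi/3$, then $\|X(v)\|_{L^p}\lesssim|\alpha|^{-3}\sqrt p\,s^{-2}$.*
2. *If $s\ge1$, then $\|X(v_s)\|_{L^p}\lesssim(\sqrt p+p/N)/s$.*
3. *If $\delta_N\lesssim s\le1$ and $|\alpha|\le\pi/4$, then $\|X(v)1_{\mathcal O_s}\|_{L^p}\lesssim\sqrt p\,s^{-2}$ and $\|X'(v_s)\|_{L^p}\lesssim\sqrt p\,s^{-3}$.*
4. *If $\delta_N\lesssim s\le1$, then $\sum_k\mu_k/|\zeta(v_s)-\mu_k|^2\asymp1/s$ w.o.p. On $\mathcal O_s$, $\zeta(1+s)-\mu_k\asymp|\zeta(v_s)-\mu_k|\gtrsim Ns^2$ for all $k$.*

**Lemma A.3.** *Let $s$ be $b$-admissible. For fixed $\tau\in\mathbb R$ and a fixed bounded Lipschitz function $g$,*
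$$E\big[e^{\tau\mathcal B_s}N^{g(\xi_1)}\big]=N^{b\tau^2+o(1)}E\big[N^{g(\xi_1)}\big].\tag{A.6}$$
*For fixed $x>0$, both $\Pr(|\mathcal B_s|>x\log N)$ and $\Pr(\{\mathcal B_s>x\log N\}\cap\mathcal O_s)$ equal $N^{-x^2/(4b)+o(1)}$.*

**Lemma A.4.** *For every $D$ there are events $\mathcal G_N$, determined by $W$, with $\Pr(\mathcal G_N^c)\le N^{-D}$ for large $N$. For fixed $w,h,\eta>0$, the following hold uniformly on $\mathcal G_N$.*

1. *If $r\ge1$, $\theta_r\ge1+h\delta_N$ and $w<h$, then $\Pr(\lambda_r\le z_w\mid W)\le N^{-I_h(w)+o(1)}$.*
2. *Let $r=1$, $\theta_1=1+h\delta_N$ and $\xi_1\le w^2/2$. Then $\Pr(\rho(z_w)\ge\eta\delta_N\mid W)$ is at least $N^{-I_{h+2\eta}(w)-o(1)}$ if $w<h$, and tends to one if $w>h+2\eta$.*

**Lemma A.5.** *Let $s$ be $b$-admissible with $s/\delta_N\to\infty$.*

1. *For each $u\in[s,1]$ and $v\in\{1+u,v_u\}$, w.o.p. $\phi U^\top W(\zeta(v)-W)^{-1}U=v^{-1}I_r+o(u)$, with bounds uniform in $u$.*
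2. *If all strengths are at least $1-s$, then w.o.p. $|\widehat\sigma^2-1|\lesssim\sqrt{\log N}/N$ and*
$$\widehat K=r-\frac{\mathcal B_s}{\log(1/s)}+o(1).$$

For the last lemma, let $Q$ be the law of $Y$ when $r=0$. Let $P_\theta$ be its law when $r=1$, the strength is $\theta$, and the loading direction is uniform on the sphere. Put $\Lambda=dP_\theta/dQ$, which is a function of the $\lambda_k$.

**Lemma A.6.** *Let $\theta\to1$, let $s$ be $b$-admissible, and fix $\eta>0$. Under $P_\theta$, w.o.p. the event $\mathcal O_s\cap\{\rho(\zeta(1+s))\ge\eta s\}$ implies*
$$\log\Lambda\le\int_{1/\theta}^{1+s}\frac{N(\theta-v^{-1})(1-v^{-2})}{2(1+\phi\theta)(1+\phi/v)}\,dv+\frac14\log\frac1s-\frac12\mathcal B_s+O(\sqrt{\log N}).$$

### A.3 Proofs

**Proof of Lemma A.1.** Enlarging a matrix cannot decrease its norm. So it suffices to treat a $(k+1)\times q$ Gaussian matrix with $k=(N\wedge T)-1$ and $q=(N\vee T)+1$. Put $\kappa=(q-k-2)/2\ge0$. The largest eigenvalue has density proportional to $x^\kappa e^{-x/2}H(x)$, where
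$$H(x)=\int_{[0,x]^k}\prod_j(x-z_j)\,\pi(z)\,dz,\qquad \pi(z)=\prod_{j<l}|z_j-z_l|\prod_jz_j^\kappa e^{-z_j/2}.$$
Rescaling $z$ by $x$ shows that $H$ is smooth. Ordering the $z_j$ and applying Prékopa's theorem shows that $H$ is log-concave.

Let $E_x$ denote expectation under the normalized integrand, and put
$$g=\frac{H'}H=E_x\sum_j\frac1{x-z_j},\qquad g_2=E_x\sum_{j\ne l}\frac1{(x-z_j)(x-z_l)}.$$
The second derivative of $H$ is $g_2H$ plus a non-negative boundary term. Hence $g_2\le H''/H\le g^2$.

The integral of $\partial_j\{z_j\prod_{l\ne j}(x-z_l)\pi(z)\}$ over $[0,x]^k$ is also a non-negative boundary term. Summing over $j$ gives $(1+\kappa-x/2)g+k/2+xg_2/2\ge0$. Therefore
$$xg^2-(x-q+k)g+k\ge0.$$
The discriminant is $(x-N-T)^2-4kq$, and $kq<NT$. So the quadratic has two distinct roots for all $x\ge\zeta(1)$.

As $x\to\infty$, the larger root tends to 1. Also $g\to0$, because $g$ is positive and decreasing and $H(x)=O(x^k)$. By continuity, $g$ is at most the smaller root on all of $[\zeta(1),\infty)$. The logarithmic derivative $\kappa/x-1/2+g$ of the density is then at most $-\iota(x)$, where
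$$\iota(x)=\frac{\sqrt{(x-N-T)^2-4NT}}{2x}=\frac12\sqrt{\Big(1-\frac{\zeta(1)}x\Big)\Big(1-\frac{\zeta(-1)}x\Big)}.$$
This function is increasing. Compare the density at $z+u$ with the density at $\zeta(1)+u$ and integrate over $u\ge0$. This gives $\Pr(\mu_1\ge z)\le\exp(-\int_{\zeta(1)}^z\iota)$. For $z=z_w$, the integral is $(\frac23+o(1))\,n\delta_N^3w^3$. ∎

**Proof of Lemma A.2.** Put $\widetilde m=\sqrt{NT}\,v$, so that $(M+N)(M+T)-\zeta M=(M-m)(M-\widetilde m)$. For non-real $v$, integrate by parts in (A.1) along the vector field $\mu_k/(\zeta-\mu_k)$. This gives the loop equation
$$E[\Psi F]=-2E\sum_k\frac{\zeta\mu_k}{\zeta-\mu_k}\partial_kF,\qquad \Psi=X(M-\widetilde m)+\zeta\sum_k\frac{\mu_k}{(\zeta-\mu_k)^2}.\tag{A.7}$$
It holds for symmetric, locally Lipschitz $F$ such that $F$ and its gradient grow at most polynomially.

By conjugation we may take $\alpha>0$. Put $\vartheta=|\zeta|/\operatorname{Im}\zeta$ and $Z=|X|+Ns$. We have
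$$\operatorname{Im}M=-\operatorname{Im}\zeta\sum_k\frac{\mu_k}{|\zeta-\mu_k|^2}\le0,\qquad\operatorname{Im}\widetilde m\asymp\alpha Ns,\qquad|\widetilde m-m|\asymp Ns.\tag{A.8}$$
It follows that $\alpha Z\lesssim|M-\widetilde m|\lesssim Z$ and $|\operatorname{Im}M|\lesssim Z$. The second term of $\Psi$ is at most $\vartheta|\operatorname{Im}M|$ in modulus. Next,
$$\partial_k\Psi=\frac{(2M-m-\widetilde m)\zeta}{(\zeta-\mu_k)^2}+\frac{\zeta(\zeta+\mu_k)}{(\zeta-\mu_k)^3},$$
so that
$$A:=\sum_k\Big|\frac{\zeta\mu_k}{\zeta-\mu_k}\Big|\,|\partial_k\Psi|\lesssim(Z+\vartheta)\vartheta^2|\operatorname{Im}M|.$$
It suffices to treat even $p$. Taking $F=|\Psi|^{p-2}\overline\Psi$ in (A.7) and using Hölder's inequality gives $\|\Psi\|_{L^p}^2\le2p\|A\|_{L^{p/2}}$. Hence
$$\alpha\|XZ\|_{L^p}\lesssim\sqrt p\,\|A\|_{L^{p/2}}^{1/2}+\vartheta\|\operatorname{Im}M\|_{L^p}.\tag{A.9}$$

(1). For $s\le2$, $\operatorname{Im}\zeta\asymp\alpha Ns^2$. So $\vartheta\lesssim\alpha^{-1}s^{-2}\le\alpha^{-1}Z$ and $A\lesssim\alpha^{-3}s^{-4}Z^2$. Since $Z$ is an increasing function of $|X|$, we have $\|XZ\|_{L^p}\ge\|X\|_{L^p}\|Z\|_{L^p}$. Now divide (A.9) by $\alpha\|Z\|_{L^p}$.

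(2). Here $\vartheta\lesssim1$ and $|X|\lesssim N$, so $Z\asymp Ns$. Also $|\operatorname{Im}M|\lesssim|X|+N/s$. With $y=Ns\|X\|_{L^p}$, (A.9) gives $y\lesssim\sqrt{py}+\sqrt pN$. Hence $y\lesssim p+\sqrt pN$.

(3). The derivative bound follows from part 1 and Cauchy's formula on the circle of radius $s/5$ about $v_s$.

On $\mathcal O_s$, $X$ is analytic on the disc $|v-1-s|\le s/4$. On the boundary of this disc, $q(v)=(v-1-s)^2-s^2/16$ has modulus $s|\operatorname{Im}v|/2$. The factor $q^3$ therefore cancels the factor $|\alpha|^{-3}$ of part 1. Cauchy's formula for $Xq^3$ and Minkowski's inequality give the bound when $|v-1-s|\le s/8$. The remaining points have $|\alpha|\ge1/8$ and are covered by part 1.

(4). W.o.p., $|X(v_s)|\lesssim\sqrt{\log N}s^{-2}=o(Ns)$. So $|\operatorname{Im}M(v_s)|\asymp Ns$, and (A.8) gives the first claim. On $\mathcal O_s$, the two distances in the second claim are both $\gtrsim Ns^2$ and differ by $O(Ns^2)$. ∎

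**Proof of Lemma A.3.** We have $\zeta'=(\widetilde m-m)/v$, $dm/d\zeta=-1/(v^2-1)$ and $\Psi=X^2-X(\widetilde m-m)-\zeta\,dM/d\zeta$. So (A.4) becomes
$$\Delta'(v)=-\frac{\Psi}{v\zeta}+\frac{X^2}{v\zeta}-\frac{X'}{v\zeta'}.$$
Integrate along the segment from $v_1$ to $v_s$. Lemma A.2 bounds the last two terms. Together with (A.4) it also bounds $\Delta(v_1)$. Since $Ns^3\gtrsim\log N$, we get
$$\mathcal B_s=-\operatorname{Re}\int_{v_1}^{v_s}\frac{\Psi}{v\zeta}\,dv+R_1,\qquad\|R_1\|_{L^p}\lesssim\sqrt p+\frac p{Ns^3}\lesssim\sqrt p+\frac p{\log N}.$$
By (A.7), for real $F$,
$$E[(\mathcal B_s-R_1)F]=E\sum_k\psi(\mu_k)\partial_kF,\qquad\psi(\mu)=2\operatorname{Re}\int_{v_1}^{v_s}\frac{\mu}{\zeta(v)-\mu}\frac{dv}v.\tag{A.10}$$
Here $|\psi|\lesssim\int_s^1u^{-2}du\le1/s$.

We next compute $V=\sum_k\psi(\mu_k)\partial_k\mathcal B_s$. We have $\partial_k\mathcal B_s=-\frac12\sum_{v'}(\zeta(v')-\mu_k)^{-1}$, where $v'$ runs over $\{v_s,\bar v_s\}$. Also,
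$$\sum_k\frac{\mu_k}{(\zeta(v)-\mu_k)(\zeta(v')-\mu_k)}=\frac1{vv'-1}-\frac{X(v)-X(v')}{\zeta(v)-\zeta(v')}.$$
The first term on the right contributes to $V$ the amount
$$-\sum_{v'}\log\Big|1-\frac1{v_sv'}\Big|+O(1)=2\log(1/s)+O(1).$$
At $v=v_u$ with $s\le u\le1$, the second term has $L^p$ norm $\lesssim\sqrt p/(Ns^2u^2)$. For $v'=\bar v_s$, this is because the denominator is $\gtrsim Nu^2$. For $v'=v_s$, the denominator is $\gtrsim Nu(u-s)$, and the bound on $X'$ shows that the numerator has $L^p$ norm $\lesssim\sqrt p(u-s)/(s^2u)$. Therefore
$$V=2\log(1/s)+R_2,\qquad\|R_2\|_{L^p}\lesssim1+\sqrt p/\log N.$$

Taking $F=\mathcal B_s^{p-1}$ in (A.10), with $p$ even, gives
$$\|\mathcal B_s\|_{L^p}^2\le\|R_1\|_{L^p}\|\mathcal B_s\|_{L^p}+p\|V\|_{L^p}.$$
Hence $\|\mathcal B_s\|_{L^p}\lesssim\sqrt{p\log N}+p/\log N$. Summing the exponential series shows that $Ee^{\tau\mathcal B_s}\le N^C$ for $\tau$ in any bounded set.

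Now take $F=e^{\tau\mathcal B_s}N^{g(\xi_1)}$. Then $\sum_k\psi(\mu_k)\partial_kF=(\tau V+R_3)F$, where $|R_3|\lesssim\log N/(sN\delta_N^2)\lesssim1$. The bound just proved gives $\|F\|_{L^2}\le N^C$ and $EF\ge1/EF^{-1}\ge N^{-C}$. With $p=\log N$, interpolation yields
$$\|F\|_{L^{p/(p-1)}}\le(EF)^{1-2/p}\|F\|_{L^2}^{2/p}\lesssim EF.$$
So (A.10) and Hölder's inequality give
$$\frac d{d\tau}\log EF=2\tau\log(1/s)+O(\sqrt{\log N}),$$
uniformly for bounded $\tau$. Integrating in $\tau$ proves (A.6).

The upper bound on the tail follows from (A.6) with $g=0$. For the lower bound, choose $c_0>0$ such that $\{\xi_1\le2c_0\}\subset\mathcal O_s$. Let $g$ be $0$ below $c_0$, $-D$ above $2c_0$, and linear in between. Lemma A.1 gives $EN^{g(\xi_1)}\to1$. Apply the Gärtner–Ellis bound under the law reweighted by $N^{g(\xi_1)}$. The complement of $\mathcal O_s$ contributes at most $N^{-D}$, and $D$ is arbitrary. ∎

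**Proof of Lemma A.4.** *Step 1: the spectrum near the edge.* Let $\nu_N$ put mass $\mu_k/(\zeta(1)\log N)$ at each $\xi_k$. Let $\nu$ have density $\sqrt{-\xi}/\pi$ on $(-\infty,0)$. It satisfies
$$\int\Big(\frac1{\omega-\xi}-\frac1{\omega'-\xi}\Big)d\nu=\sqrt{\omega'}-\sqrt\omega.\tag{A.11}$$
Fix $\omega$ with argument in $(\pi/3,2\pi/3)$. The solution of $\zeta(v)=\zeta(1)+\sqrt{NT}\delta_N^2\omega$ with $|v|>1$ is $v=1+\delta_N\sqrt\omega+O(\delta_N^2)$. By Lemma A.2, w.o.p.,
$$\int\frac{d\nu_N}{\omega-\xi}=\frac{M(v)}{\sqrt{NT}\delta_N}=\frac1{\delta_N}-\sqrt\omega+O\big((\log N)^{-1/2}\big).\tag{A.12}$$

Choose a dense sequence $\omega_1=\mathrm i,\omega_2,\dots$ in this sector. Let $\mathcal G_N$ be the event that $\xi_1\le C_D$ and that the error in (A.12) is at most $1/j_N$ at $\omega_1,\dots,\omega_{j_N}$. If $C_D$ is large and $j_N\to\infty$ slowly enough, then $\Pr(\mathcal G_N^c)\le N^{-D}$. We argue along an arbitrary sequence of outcomes in $\mathcal G_N$, which gives the uniformity.

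Taking imaginary parts in (A.12) shows that $\int|\omega_j-\xi|^{-2}d\nu_N\to\int|\omega_j-\xi|^{-2}d\nu$ for each $j$. The functions $(1+\xi^2)|\omega_j-\xi|^{-2}$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$. Indeed, a signed measure that annihilates them has a Poisson integral vanishing on an open set, and so is zero. Neither $\nu_N$ nor $\nu$ has mass above $C_D$. Thus
$$\int u\,d\nu_N\to\int u\,d\nu\quad\text{if $u$ is continuous and $\xi^2u(\xi)$ converges as $\xi\to-\infty$.}\tag{A.13}$$

*Step 2: a Gaussian quadratic form.* Define
$$\chi(\xi)=\frac1{w^2-\min(\xi,w^2/2)},\qquad a_k=\frac{\mu_k\chi(\xi_k)}{\zeta(1)},\qquad\Xi=\frac1{\log N}\sum_ka_k(g_kg_k^\top-I_r).$$
Apply (A.13) to $\chi-\operatorname{Re}(\mathrm i-\xi)^{-1}$ and to $\chi^2$. With (A.11) and (A.12), this gives
$$\frac1{\log N}\sum_ka_k=\frac1{\delta_N}-w+o(1),\qquad\sum_ka_k^2\lesssim\log N,\qquad\max_ka_k\lesssim1.$$

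For $\tau>0$, let $\varphi(x)=\tau x-\frac12\log(1+2\tau x)$, so that $0\le\varphi(x)\le\tau^2x^2$ for $x\ge0$. For a unit vector $o\in\mathbb R^r$,
$$\frac{\log E[N^{-\tau o^\top\Xi o}\mid W]}{\log N}=\frac{\sum_k\varphi(a_k)}{\log N}\to\int\varphi(\chi)\,d\nu=:\mathcal K(\tau).$$
To justify the limit, note that $\mu_k/\zeta(1)\to1$ uniformly over $\xi_k\ge-R$. The terms with $\xi_k<-R$ contribute at most $\tau^2\int_{\xi<-R}\chi^2d\nu_N$, whose upper limit is $O(R^{-1/2})$.

By (A.11), $\mathcal K'(\tau)=\sqrt{w^2+2\tau}-w$. For $h'>w$ and $\tau=(h'^2-w^2)/2$, it follows that
$$\mathcal K'(\tau)=h'-w,\qquad\tau(h'-w)-\mathcal K(\tau)=I_{h'}(w).\tag{A.14}$$

By Bernstein's inequality, conditionally on $W$ and w.o.p., $\|\Xi\|_2\lesssim1$ and $\|G^\top G/N-I_r\|_2=o(\delta_N)$. Put $C=\operatorname{diag}(\chi(\xi_k))/(\sqrt{NT}\delta_N^2)$ and $B=U^\top WCU$. On this event,
$$\phi B=I_r+\delta_N\{\Xi-wI_r+o(1)\}.\tag{A.15}$$

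*Step 3: part 1.* Let $\theta=1+h\delta_N$ and $x=CW^{1/2}Uo$. Since $C^2(z_w-W)\preceq C$,
$$x^\top\big(W+\phi W^{1/2}U\Theta U^\top W^{1/2}-z_w\big)x\ge o^\top(\phi\theta B^2-B)o.$$
If $\phi\theta B\succ I_r$, this is positive for all $o\ne0$, and then $\lambda_r>z_w$. So by (A.15), $\lambda_r\le z_w$ forces $\lambda_{\min}(\Xi)\le w-h+o(1)$.

Since $\|\Xi\|_2\lesssim1$, for any $h'\in(w,h)$ some $o$ in a fixed finite net of the sphere then has $o^\top\Xi o\le w-h'$. By Markov's inequality and (A.14), this has conditional probability at most $N^{-I_{h'}(w)+o(1)}$. Let $h'\uparrow h$.

*Step 4: part 2.* Now $C=(z_w-W)^{-1}$, so (A.15) gives $\rho(z_w)=\delta_N\{w-h-\Xi+o(1)\}$. If $w<h$, apply the Gärtner–Ellis bound to $-\Xi$, using (A.14) with $h'=h+2\eta$. If $w>h+2\eta$, use $E[\Xi^2\mid W]\lesssim1/\log N$. ∎

**Proof of Lemma A.5.** By Lemma A.1, $\mathcal O_s$ holds w.o.p. It implies $\mathcal O_u$ for $u\ge s$.

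(1). Let $A=W(\zeta(v)-W)^{-1}$. Lemma A.2 gives, w.o.p.,
$$\|A\|_2\lesssim u^{-2},\qquad\|A\|^2\lesssim N/u,\qquad\operatorname{tr}A=\sqrt{NT}/v+O(\sqrt{\log N}\,u^{-2}).$$
By Bernstein's inequality and polarization, the error in the claim is $\lesssim\sqrt{\log N/(Nu)}+\log N/(Nu^2)$. This is $o(u)$ because $Nu^3/\log N\to\infty$.

(2). First suppose that $\widehat\sigma$ is replaced by 1, and let $v=v_s$. We have $|\theta_k^{-1}-v^{-1}|\ge|\operatorname{Im}v^{-1}|\gtrsim s$. So part 1 gives
$$\log|\rho(\zeta(v))|=\sum_{k\le r}\log|1-\theta_k/v|+o(1).$$
For real $\theta$, $|1-\theta/v|\asymp s+|\theta-1|$. For $k>r$, (A.2) gives $\widehat\theta_k\le1+s/2$. For $k\le r$, we claim that
$$s+\widehat\theta_k-1\asymp s+|\theta_k-1|.\tag{A.16}$$

For real $z>\mu_1$, the number of $\lambda_k$ above $z$ equals the number of eigenvalues of $\phi\Theta^{1/2}U^\top W(z-W)^{-1}U\Theta^{1/2}$ above 1. So part 1 shows that, for each $u\in[s,1]$, w.o.p.,
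$$\theta_k\ge1+2u\ \Rightarrow\ \widehat\theta_k>1+u,\qquad\theta_k\le1+u/2\ \Rightarrow\ \widehat\theta_k\le1+u.$$
Use the first implication with $u=1\wedge\{(\theta_k-1)/2\}$ when $\theta_k\ge1+2s$. Use the second with $u=s\vee\{2(\theta_k-1)\}$ when $\theta_k\le3/2$. In addition,
$$\phi\theta_k\lambda_{\min}(U^\top WU)\le\lambda_k\le(1+\phi\theta_k)\mu_1,$$
and $U^\top WU$ is an $r\times r$ Wishart matrix with $T$ degrees of freedom. So $\widehat\theta_k\asymp\theta_k$ w.o.p. These facts and $\theta_k\ge1-s$ prove (A.16).

By (A.3), the braces in (2.4) therefore equal $\mathcal B_s+(d_{\max}-r)\log(1/s)+O(1)$.

It remains to restore $\widehat\sigma$. By (A.2),
$$\operatorname{tr}W-d_{\max}\mu_1\le NT\widehat\sigma^2\le\operatorname{tr}W,$$
and $\operatorname{tr}W$ is $\chi^2_{NT}$. So $\varrho=\widehat\sigma^{-2}-1$ is $O(\sqrt{\log N}/N)=o(s^2)$ w.o.p. The rescaling thus changes each $s+\widehat\theta_k-1$ by a bounded factor.

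It changes the log-determinant by $\sum_k\log|1-\varrho\,q(\lambda_k)|$, where $q(x)=x/(\zeta(v)-x)$. On $[0,\infty)$, the functions $q$ and $|q|^2$ have supremum and total variation $O(s^{-2})$ and $O(s^{-4})$ respectively. So (A.2) and the bounds in part 1 give
$$\Big|\sum_kq(\lambda_k)\Big|\lesssim N,\qquad\sum_k|q(\lambda_k)|^2\lesssim N/s.$$
A second-order expansion shows that the change is $O(\sqrt{\log N})$. ∎

**Proof of Lemma A.6.** Put $z=\zeta(1+s)$ and $\kappa=\phi\theta/\{2(1+\phi\theta)\}$. On the stated event, $z>\lambda_1$. With $u$ uniform on the unit sphere,
$$\Lambda=(1+\phi\theta)^{-T/2}E_u\exp\Big(\kappa\s\!\sum_k\lambda_ku_k^2\Big).$$
Let $\mathsf f$ be the density of a sum of $N$ independent gamma variables with shape $1/2$ and rates $\kappa(z-\lambda_k)$. The vector $(u_k^2)$ is Dirichlet$(\frac12,\dots,\frac12)$, so
$$\Lambda=(1+\phi\theta)^{-T/2}e^{\kappa z}\,\Gamma(N/2)\,(\kappa z)^{-N/2}\,\mathsf f(1)\prod_k(1-\lambda_k/z)^{-1/2}.\tag{A.17}$$

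We first bound $\mathsf f(1)$. Put $c_k=1/\{\kappa(z-\mu_k)\}$. Lemma A.2(4) gives $c_k\le\bar c$ with $\bar c\asymp1/(Ns^2)$, and $\sum_kc_k^2\gtrsim1/(Ns)$. So $k_*=\sum_kc_k^2/\bar c^2\gtrsim Ns^3\to\infty$. Using Fourier inversion, $\lambda_k\ge\mu_k$, and the concavity of the logarithm,
$$\mathsf f(1)\le\int\prod_k(1+y^2c_k^2)^{-1/4}dy\le\int(1+y^2\bar c^2)^{-k_*/4}dy\lesssim\frac1{\bar c\sqrt{k_*}}\lesssim\sqrt{Ns}.$$

Next, integrate (A.4) along the circular arc from $v_s$ to $1+s$. Lemma A.2(3) gives $\Delta(1+s)=\mathcal B_s+O(\sqrt{\log N})$. By (A.3) and $\rho(z)\ge\eta s$,
$$\sum_k\log(1-\lambda_k/z)\ge\Phi(1+s)+\tfrac32\log s+\mathcal B_s-O(\sqrt{\log N}).$$
Stirling's formula gives $\log\Gamma(N/2)=\frac N2\log\frac N{2e}-\frac12\log N+O(1)$. Substituting these estimates in (A.17) yields the claimed bound, with the integral replaced by $\mathcal J(1+s)$, where
$$\mathcal J(v)=-\frac T2\log(1+\phi\theta)+\kappa\zeta(v)+\frac N2\log\frac N{2e\kappa\zeta(v)}-\frac12\Phi(v).$$
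At $v=1/\theta$ we have $m=T\phi\theta$ and $2\kappa\zeta=m+N$, so $\mathcal J(1/\theta)=0$. Finally,
$$\mathcal J'(v)=\Big\{\kappa-\frac m{2(T+m)}\Big\}\zeta'(v),$$
which is the stated integrand. ∎

**Proof of Theorem 2.1.** *Upper bound for the rounding rule.* Put $b=1/3$ if $h=0$. By Lemma A.5, w.o.p. an error requires $|\mathcal B_s|\ge(b/2-o(1))\log N$. By Lemma A.3, this has probability at most $N^{-b/16+o(1)}$.

*Upper bound for $h>0$.* Let $t$ attain the maximum in (2.3), and put $Z=\mathcal B_s/\log N$. W.o.p., $|Z|\lesssim1$, $\xi_1\le C$ and $\widehat K=r-3Z+o(1)$. Since $|\widehat\sigma^2-1|=o(\delta_N^2)$, replacing $\widehat\sigma$ by 1 changes any bounded truncation of $\widehat w_k$ by $o(1)$. Let $w_k$ denote $\widehat w_k$ after this replacement.

The expression in (2.5) decreases in $k$. Thus $\widehat r>r$ means that the inequality holds at $k=r+1$. By (A.2), this implies
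$$J_h\big(\sqrt{(\xi_1)_+\wedge C}\big)-\frac Z2-\frac1{12}\ge-o(1).$$
The function $g(\xi)=tJ_h(\sqrt{\xi_+\wedge C})$ is bounded and Lipschitz. By Markov's inequality and (A.6), the displayed event has probability at most
$$N^{-t/12+o(1)}E\big[e^{-t\mathcal B_s/2}N^{g(\xi_1)}\big]=N^{-t(1-t)/12+o(1)}EN^{g(\xi_1)}.$$
Splitting $[0,C]$ into short intervals and using Lemma A.1 gives
$$EN^{g(\xi_1)}\le N^{-\min_{w\ge0}\{I(w)-tJ_h(w)\}+o(1)}.$$

Similarly, $\widehat r<r$ means that the inequality fails at $k=r$. This implies
$$J_h(w_r\wedge h)-\frac Z2+\frac1{12}\le o(1).$$
Splitting $[0,h]$ into short intervals and using Lemma A.4(1) gives, on $\mathcal G_N$,
$$E\big[N^{-(1-t)J_h(w_r\wedge h)}\mid W\big]\le N^{-\min_{w\ge0}\{(1-t)J_h(w)+I_h(w)\}+o(1)}.$$
Since $\mathcal B_s$ is a function of $W$, Markov's inequality bounds the probability of this second event, intersected with $\mathcal G_N$, by the last quantity times
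$$N^{-(1-t)/12+o(1)}Ee^{(1-t)\mathcal B_s/2}=N^{-t(1-t)/12+o(1)}.$$

Both $I-tJ_h$ and $(1-t)J_h+I_h$ equal $(1-t)I+tI_h$. By (A.5), each kind of error has probability at most $N^{-\mathsf E(h)+o(1)}$, uniformly over the strengths.

*Lower bound.* In Case 1, and in Case 2 with $h>0$, we show that
$$\int\min(dP_{\theta_N},dQ)\ge P_{\theta_N}(\Lambda\le1)\ge N^{-\mathsf e-o(1)}.\tag{A.18}$$
The left side is the smallest possible sum of the two error probabilities of a test of $Q$ against $P_{\theta_N}$. So (A.18) proves the lower bound. The case $h=0$ follows on letting $h\downarrow0$, because the classes are nested.

In Case 1, choose $s$ with $1+s=1/\theta_N$, so that the integral in Lemma A.6 vanishes. W.o.p., $\mathcal O_s$ holds and, by Lemma A.5(1), $\rho(\zeta(1+s))=1-\theta_N^2+o(s)\ge s$. Hence w.o.p.
$$\log\Lambda\le(b/4+o(1))\log N-\mathcal B_s/2.$$
Lemma A.3, with $x\downarrow b/2$, gives (A.18).

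In Case 2, the maximizer $t$ in (2.3) lies in $(0,1)$. Put $w=th/(2-t)\in(0,h)$. By (A.5), the first-order condition for $t$ is $J_h(w)=(1-2t)/12$. Consequently,
$$\mathsf E(h)=\frac{t(1-t)}{12}+I_h(w)+(1-t)J_h(w)=\frac{(1-t)^2}{12}+I_h(w).\tag{A.19}$$

Choose $s$ with $\zeta(1+s)=z_w$. Then $s=(w+o(1))\delta_N$, and $\mathcal O_s$ implies $\xi_1\le w^2/2$ for large $N$. Substitute $v=1+y\delta_N$ in Lemma A.6 and use $n=N/(1+\phi)^2$. The integral becomes
$$\Big\{\int_{-h}^w(h+y)y\,dy+o(1)\Big\}\log N=\{J_h(w)+o(1)\}\log N.$$
Thus, w.o.p. on $\mathcal O_s\cap\{\rho(z_w)\ge\eta\delta_N\}$,
$$\frac{\log\Lambda}{\log N}\le J_h(w)+\frac1{12}-\frac{\mathcal B_s}{2\log N}+o(1).\tag{A.20}$$
This bound holds for any fixed $h,w>0$.

For the present $w$, the right side of (A.20) is negative for large $N$ if $\mathcal B_s>x\log N$, where $x=(1-t)/3+\eta$. Apply Lemma A.3 to $W$, and then Lemma A.4(2) conditionally on $W$. This gives
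$$P_{\theta_N}(\Lambda\le1)\ge N^{-3x^2/4-I_{h+2\eta}(w)-o(1)}.$$
Let $\eta\downarrow0$ and use (A.19). ∎

**Proof of Theorem 2.2.** (1). By Theorem 2.1 and a union bound, all the $r_i$ are recovered with probability at least $1-N^{a-\mathsf e+o(1)}$. It remains to show that $\Pr(\widehat\ell^G=l^G)\to1$. Let $F^G$ be the $T\times l^G$ matrix of global factors.

Given $F^G$, the $R_i$ are independent. Their conditional laws are invariant under conjugation by orthogonal matrices that fix $F^G$. So $E[\bar R\mid F^G]$, compressed to the orthogonal complement of the span of $F^G$, is a multiple of the identity. That multiple is within $d_{\max}/T$ of the normalized trace. By the matrix Hoeffding inequality, all but at most $l^G$ eigenvalues of $\bar R$ exceed
$$\operatorname{tr}(\bar R)/T-O_P\big(\sqrt{\log T/L}+1/T\big).$$
Hence $\widehat\ell^G\le l^G$ with probability tending to one.

For the reverse inequality, suppose $l^G\ge1$. Fix $i$ and take $\sigma_i=1$. Replacing $\widehat\sigma_i$ by 1 changes $R_i$ by $o_P(1)$ in spectral norm. Let $O$ be an orthonormal basis of the part of the column space of $\Gamma_i$ orthogonal to $\Gamma_i^S$. Let $O_\perp$ be an orthonormal basis of the orthogonal complement of that column space. Then
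$$Y_iO=F^GB+\mathcal E_1,\qquad Y_iO_\perp=\mathcal E_0,$$
where $F^G$, $\mathcal E_0$ and $\mathcal E_1$ are independent standard Gaussian matrices. The matrix $BB^\top$ is a Schur complement of $\Gamma_i^\top\Gamma_i$, so $BB^\top\succeq\phi\theta_NI$.

Put
$$F=F^G/\sqrt T,\qquad C=F+\mathcal E_1B^{-1}/\sqrt T,\qquad R_0=(I_T+\mathcal E_0\mathcal E_0^\top/T)^{-1},\qquad\kappa=\operatorname{tr}(R_0)/T.$$
Since $Y_iY_i^\top/T\succeq\mathcal E_0\mathcal E_0^\top/T+\phi\theta_NCC^\top$, the Woodbury identity gives
$$R_i\preceq R_0-R_0C\{(\phi\theta_N)^{-1}I+C^\top R_0C\}^{-1}C^\top R_0.$$
By independence, $F^\top R_0F$ and $F^\top R_0C$ both equal $\kappa I+o_P(1)$. Also $F^\top F=I+o_P(1)$. Because $Y_iY_i^\top-\mathcal E_0\mathcal E_0^\top$ has bounded rank, $\operatorname{tr}(R_i)/T=\kappa+O(1/T)$. With probability tending to one, $\|C\|_2$ is bounded above and $\kappa$ is bounded below by fixed positive constants.

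So for some constant $c_1>0$, with probability tending to one uniformly in $i$ and in the model,
$$x^\top R_ix\le\operatorname{tr}(R_i)/T-c_1\quad\text{for all unit vectors $x$ in the span of $F^G$.}$$
By Markov's inequality, this fails for only an $o_P(1)$ fraction of the industries. Since $0\preceq R_i\preceq I_T$, it holds for $\bar R$ with $c_1/2$ in place of $c_1$. Thus $\widehat\ell^G\ge l^G$ with probability tending to one.

(2). If $h=0$, pass to the smaller class given by some $h>0$ with $\mathsf E(h)<a$. Set $l^G=0$ and $\sigma_i=1$. Independently across $i$, give industry $i$ no factor with probability $1/2$. Otherwise give it one factor of strength $\theta_N$, with a uniform loading direction.

The posterior factorizes over industries. By (A.18), the largest possible average probability of recovering $l^S$ is therefore
$$\Big\{1-\frac12\int\min(dP_{\theta_N},dQ)\Big\}^L\le\exp\big(-N^{a-\mathsf e-o(1)}\big)\to0.$$
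The worst-case probability is no larger. ∎

**Proof of Proposition 2.1.** Note that $I(h/2)=I_h(h/2)=h^3/12$.

(1). Take $z_N=z_{h/2}$. By (A.2) and Lemmas A.1 and A.4(1), the error probability in each industry is at most $N^{-h^3/12+o(1)}$. Apply a union bound.

(2). The industries are independent when $l^G=0$. So it suffices to find a model in which each industry is miscounted with probability at least $N^{-h^3/12-o(1)}$.

If $z_N\ge z_{h/2}$, give every industry one factor of strength $1+h\delta_N$. Together, $\mu_1<z$ and $\rho(z)>0$ imply $\lambda_1<z$. So Lemma A.4(2), with $w=h/2$ and $\eta\downarrow0$, gives the required bound.

If $z_N<z_{h/2}$, give no industry a factor. Put $h'=h/2+\eta$ and $w=h'+3\eta$, and choose $s$ with $\zeta(1+s)=z_w$. By Lemmas A.3 and A.4, the event
$$\mathcal O_s\cap\{\mathcal B_s>\tfrac13\log N\}\cap\{\rho(z_w)\ge\eta\delta_N\}\cap\{\lambda_1>z_{h/2}\}$$
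has probability at least $N^{-1/12-o(1)}$ under $P_{1+h'\delta_N}$. By (A.20), w.o.p. on this event, $\Lambda\le N^{J_{h'}(w)-1/12+o(1)}$. A change of measure gives
$$Q(\lambda_1>z_{h/2})\ge N^{-J_{h'}(w)-o(1)}.$$
As $\eta\downarrow0$, $J_{h'}(w)\to h^3/12$. ∎

**Proof of Corollary 2.1.** The estimated slope adds a matrix $\sigma_i\Pi_i$ to $Y_i$. Choose $k_N=o(\log N)$ such that $\max_i\|\Pi_i\|^2\le k_N$ with probability tending to one.

Condition on the regressors, the factors and the errors of the other industries. Then $\Pi_i$ is fixed, while the error matrix $\mathcal E_i$ is still standard Gaussian. For any set $A$ and any $\eta\in(0,1)$, Hölder's inequality gives
$$\Pr(\mathcal E_i+\Pi_i\in A)\le\Pr(\mathcal E_i\in A)^{1-\eta}\exp\{\|\Pi_i\|^2/(2\eta)\}.$$
By Jensen's inequality and Theorem 2.1,
$$\Pr(\widehat r_i\ne r_i,\ \|\Pi_i\|^2\le k_N)\le N^{-(1-\eta)\mathsf e+o(1)}.$$
For small $\eta$, a union bound shows that all the $r_i$ are recovered with probability tending to one.

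Finally, $\sqrt{NT}\,\widehat\sigma_i$ is a 1-Lipschitz function of $Y_i$ in the Frobenius norm. The map $A\mapsto(I+AA^\top)^{-1}$ is 1-Lipschitz in the spectral norm, and it changes by $O(|\varrho|)$ when $A$ is multiplied by $1+\varrho$ with $\varrho$ small. So $\bar R$ changes by $O_P(\sqrt{\log N/T})=o_P(1/\log N)$, and the proof that $\widehat\ell^G=l^G$ is unaffected. ∎
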